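# Symmetry in place of irreducibility: estimating class centers and priors from noisy positives and unlabeled data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from noisy positives and unlabeled data without assuming that the classes are mutually irreducible. We assume instead that the positive class is centrally symmetric, with unknown shape. Our main result concerns $K$ samples drawn from unknown mixtures of the same $K$ classes, with an invertible mixing matrix. Whatever the other classes are, these mixtures determine the center of the symmetric class up to $K(K+1)/2$ candidates, and this number is attained.

For fixed $K$, given bounds on the scale of the class and the conditioning of the mixtures, a polynomial-time algorithm finds such a list. With $n$ points per sample in dimension $d$, its error is of order $\sqrt{d/n}+n^{-1/(K(K+1))}$ once $n\gtrsim d$, both up to logarithms. For two samples, the list length is optimal and the rate is optimal up to logarithms.

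Suppose further that there are two classes, both symmetric, with separated centers and mixing proportions. If their characteristic functions stay away from zero on a suitable ball, we estimate the class prior at rate $n^{-1/2}$, with a constant independent of $d$. Without this last condition, two candidates and the rate $n^{-1/4}$ are optimal. No densities or moments are assumed.

## 1 Introduction

A sample of labeled positives often contains some negatives, and an unlabeled sample contains both classes in other proportions. Jain, White and Radivojac (2016) showed how to estimate the class prior from such a pair in high dimension. They identify the prior through mutual irreducibility, the requirement that neither class distribution contain the other as a component (Scott et al., 2013). They then map the data to one dimension and apply either a nonparametric estimator or a two-sample Gaussian mixture model.

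Each route has a cost. Irreducibility gives no rate of convergence without further conditions, and it fails in ordinary examples. For two standard Laplace classes at unit distance, a prior of $0.05$ has irreducible counterpart $0.29$. The Gaussian model avoids irreducibility but depends on the shape of both classes. In Table 2 of Jain et al., both methods have large errors on this Laplace example.

We ask how much can be learned if the positive class is only known to be symmetric about an unknown center. With a single contaminated sample, this is the setting of Huber (1964), and the center cannot be recovered. For instance, if $h$ is the Cauchy density and $\beta<1$, then $h\ge\beta h(\cdot-\theta)$ for a whole interval of $\theta$. We show that an unlabeled sample with the same negative class reduces this continuum to at most three points. The negatives may be arbitrary, and may be the majority in both samples.

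The same phenomenon holds for any number of classes. This matters when the negatives consist of several subpopulations that are mislabeled at different rates. Our contributions are as follows.

1. The linear span of any $K$ distributions contains symmetric distributions with at most $K(K+1)/2$ distinct centers. The bound is sharp and is stable under perturbation.
2. For fixed $K$, with known bounds on scale and conditioning, a list of this length can be estimated in polynomial time. For $K=2$ we determine the minimax rate up to logarithms.
3. For two symmetric classes with distinct centers and nowhere vanishing characteristic functions, the true prior is identifiable. This covers Gaussian, Laplace, Student and symmetric stable classes, in any combination. Under quantitative forms of these conditions, a learned linear transform gives the prior at the parametric rate once $n\gtrsim d\log d$.

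## 2 Problem formulation

Let $\mu_1$ and $\mu_0$ be the distributions of the positive and negative classes on $\mathbb R^d$. The unlabeled and labeled samples come from

$$
\mu=\alpha\mu_1+(1-\alpha)\mu_0,\qquad \nu=\beta\mu_1+(1-\beta)\mu_0,\qquad 0\le\alpha<\beta\le1. \tag{1}
$$

Both classes lie on the line $t\mapsto(1-t)\mu+t\nu$, at $t_0=-\alpha/(\beta-\alpha)\le0$ and $t_1=(1-\alpha)/(\beta-\alpha)\ge1$. Conversely,

$$
(\alpha,\beta)=\frac{(-t_0,\ 1-t_0)}{t_1-t_0}. \tag{2}
$$

More generally, we observe independent samples of size $n$ from $\nu_a=\sum_{k=1}^K\Pi_{ak}\mu_k$, $a=1,\dots,K$, where $\Pi$ is an unknown invertible stochastic matrix. Class 1 is the positive class. To estimate its center we use only the consequence

$$
\mu_1=\sum_{a=1}^K b_a\nu_a\quad\text{for some } b\in\mathbb R^K \text{ with } \|b\|_1\le\Lambda. \tag{3}
$$

The number $\Lambda\ge1$ measures conditioning. In (1) we may take $\Lambda=2/(\beta-\alpha)$.

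The distribution of $X$ is *symmetric with center $\theta$* if $X-\theta$ and $\theta-X$ have the same law. The center is unique. The characteristic function then has the form $r(\omega)e^{\mathrm i\omega\cdot\theta}$ with $r$ real and even.

We say that a symmetric distribution has *scale at most $\sigma$* if $\Pr(|v\cdot(X-\theta)|>\sigma)\le1/10$ for every unit vector $v$. Every symmetric distribution has a finite scale, and

$$
r(\omega)\ge0.9\cos(1/2)-0.1>2/3\qquad\text{for }\|\omega\|\le1/(2\sigma). \tag{4}
$$

Throughout, $N=K(K+1)/2$ and $L=N+1$.

## 3 Identifiability

We first count the possible centers. All proofs are in the Appendix.

**Theorem 1 (Identifiability up to a list).**

1. Let $\nu_1,\dots,\nu_K$ be any probability measures on $\mathbb R^d$. The symmetric probability measures in their real linear span have at most $K(K+1)/2$ distinct centers.
2. There are $\nu_1,\dots,\nu_K$ for which each of $K(K+1)/2$ distinct points is the center of $\mu_1$ in some mixture representation with invertible $\Pi$. For $K=2$, this can occur within model (1).

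The extremal example is simple. The span of $K$ point masses contains each point mass and the even mixture of each pair. Statement 1 says that no $K$ distributions can produce more centers.

**Corollary 1 (Class prior).** In model (1), let $\mu_1$ be symmetric.

1. If $\mu$ and $\nu$ are not symmetric about a common point, they determine $\mu_1$ up to three choices. If also $\mu_0$ dominates no positive multiple of $\mu_1$, they determine $(\alpha,\beta)$ up to three choices.
2. If both classes are symmetric with distinct centers, at most two values of $(\alpha,\beta)$ are possible.
3. Among pairs of symmetric classes with distinct centers and nowhere vanishing characteristic functions, $(\alpha,\beta,\mu_0,\mu_1)$ is identifiable.

Statement 3 includes all symmetric infinitely divisible classes. The two classes need not belong to the same family.

## 4 Univariate transformation

We use the transforms $\tau_\omega(x)=\omega\cdot x \bmod 2\pi$. They preserve both the mixing proportions and symmetry. The trigonometric moments of $\tau_\omega(X)$ are the values of the characteristic function at $\omega,2\omega,\dots$, so they can be estimated whatever the tails of the classes.

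The next result is the core of the paper. It says that $N+1$ nearly symmetric elements of a $K$-dimensional space cannot all have well separated centers.

**Theorem 2 (Stability).** For each $K$ there are an integer $M$ and a constant $c>0$ with the following property. Let $c_1,\dots,c_L\in[-1,1]$ have minimum pairwise distance $\delta$, and let $U\subset\mathbb R^L$ be a subspace of dimension at most $K$. Suppose that for each $k=1,\dots,M$ there are $r_{k1},\dots,r_{kL}\in[1/2,1]$ such that the vector

$$
\big(r_{kl}\,e^{\mathrm i c_lk/M}\big)_{l=1}^L
$$

is within $\ell_\infty$ distance $\eta$ of $U+\mathrm iU$. Then $\eta\ge c\,\delta^{N}$.

Candidate centers in $\mathbb R^d$ may be arbitrarily far apart. A suitable transform folds them into a short arc while keeping them separated.

**Lemma 1 (Separating transform).** Let $\theta_1,\dots,\theta_L\in\mathbb R^d$ have minimum pairwise distance $\delta>0$. There are $\omega$ with $\|\omega\|\le1/M$ and real numbers $a_l\equiv\omega\cdot\theta_l\pmod{2\pi}$ such that

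$$
|a_l|\le\frac1{2M},\qquad |a_l-a_j|\ge c'\min(\delta,1)\quad(l\ne j).
$$

Here $c'>0$ depends only on $K$. Such an $\omega$ can be found in expected time $O_K(d)$.

With two samples, the center can be eliminated altogether. Let $\varphi_t$ be the Fourier transform of $(1-t)\mu+t\nu$, and define

$$
P_\omega(t)=\operatorname{Im}\Big(\varphi_t(\omega)^2\,\overline{\varphi_t(2\omega)}\Big). \tag{5}
$$

This is a real polynomial of degree at most three in $t$.

**Lemma 2 (Prior-preserving cubic).** In model (1), let $\mu_y$ have characteristic function $r_y(\omega)e^{\mathrm i\omega\cdot\theta_y}$ with $r_y$ real. Put $\psi=\omega\cdot(\theta_1-\theta_0)$, $\lambda=\alpha+t(\beta-\alpha)$, $E=r_1(\omega)r_0(2\omega)$ and $F=r_0(\omega)r_1(2\omega)$. Then

$$
P_\omega(t)=2\sin\psi\cdot\lambda(1-\lambda)\,\big[(1-\lambda)A+\lambda B\big],
$$

where $A=r_0(\omega)(E-F\cos\psi)$ and $B=r_1(\omega)(E\cos\psi-F)$.

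Thus $t_0$ and $t_1$ are roots for every $\omega$. If $\pi/2<\psi<\pi$ and the four values of $r_y$ are positive, the third root lies between them.

## 5 Algorithms

Running times count real arithmetic operations and evaluations of elementary functions. We rescale so that $\sigma=1/2$, and let $\zeta\in(0,1/2)$ be the failure probability.

**Estimating the center.** Put $\varepsilon_n=\Lambda\sqrt{\log(nd/\zeta)/n}$ and $\eta=C_0\varepsilon_n$, where $C_0$ is a large constant depending on $K$. Let

$$
\mathcal B=\{b\in\tfrac{\eta}{2K}\mathbb Z^K:\|b\|_1\le\Lambda\}.
$$

Split each sample in half. On either half, $b\in\mathcal B$ defines a signed combination of the empirical measures. Write $\hat\varphi_b$ for its Fourier transform and $\hat F_{b,j}$ for its $j$th marginal distribution function.

1. Using the first halves, compute a point $\hat\theta_b$ for each $b\in\mathcal B$ by
$$
m_{b,j}=\inf\{x:\hat F_{b,j}(x)\ge\tfrac12\},\qquad \hat\theta_{b,j}=m_{b,j}+\operatorname{Arg}\big(\hat\varphi_b(e_j)e^{-\mathrm im_{b,j}}\big).
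$$
Discard $b$ if this is undefined.
2. If the surviving $b$ give at most $N$ distinct points, output them. Otherwise select $b_1,\dots,b_L$ greedily, each time taking a survivor whose point is farthest from those already selected.
3. Apply Lemma 1 to the selected points. Using the second halves, say that $b_l$ *passes* if there is $u\in(\eta/M)\mathbb Z$ with $|u|\le3\sqrt d\,\eta/M$ and
$$
\operatorname{dist}\Big(\hat\varphi_{b_l}(k\omega)\,e^{-\mathrm ik(a_l+u)},\ [\tfrac12,1]\Big)\le2\eta\qquad(k=1,\dots,M).
$$
4. If all $L$ pass, output the first $N$ selected points. Otherwise discard those that fail and return to step 2.

**Theorem 3 (Center).** For each $K$ there is a constant $C$ such that the following holds. Let $\mu_1$ satisfy (3) and be symmetric with center $\theta$ and scale at most $\sigma$, where $\Lambda$ and $\sigma$ are known. Assume $\sqrt d\,\varepsilon_n\le1/C$. The algorithm outputs at most $K(K+1)/2$ points, in expected time polynomial in $n$ and $d$ for fixed $K$. With probability at least $1-\zeta$, one of them satisfies

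$$
\|\hat\theta-\theta\|\le C\sigma\Big(\sqrt d\,\varepsilon_n+\varepsilon_n^{\,2/(K(K+1))}\Big).
$$

The dimension appears only in the first term and in logarithms. For $K=2$ and fixed $\Lambda$, this term dominates when $d\ge n^{2/3}$. In that range the best candidate is as accurate, up to logarithms, as an estimate from clean Gaussian data.

**Estimating the prior.** Let $\kappa\in(0,1/2]$ be given. Run the preceding algorithm on half of the data, with $K=2$, $\Lambda=2/\kappa$ and failure probability $\zeta/3$. Let $\mathcal D$ be the set of nonzero differences between its outputs, so $|\mathcal D|\le6$. Let $\hat P_\omega$ be the plug-in estimate of (5) from the other half. Put $\xi=C_1\sqrt{\log(2/\zeta)/n}$, with $C_1$ large depending on $\kappa$.

- *One candidate.* Use the frequencies $\omega=2w/\|w\|^2$, $w\in\mathcal D$. Let $\hat t_0$ and $\hat t_1$ be the smallest and largest $t\in[-1/\kappa,1/\kappa]$ at which all of them give $|\hat P_\omega(t)|\le\xi$. Apply (2).
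- *Two candidates.* Among $\omega=\kappa w/(5\|w\|^2)$, $w\in\mathcal D$, choose the one for which $\hat P_\omega$ has the largest coefficient norm. Take the real parts of its roots, and apply (2) to every pair with $\hat t_0<1/2\le\hat t_1$. There are at most two such pairs.

**Theorem 4 (Class prior).** In model (1), let both classes be symmetric with scale at most $\sigma$. Suppose $\beta-\alpha\ge\kappa$ and $\Delta:=\|\theta_1-\theta_0\|\ge\kappa\sigma$, where $\sigma$ and $\kappa$ are known. There is a constant $C$, depending only on $\kappa$, such that for $n\ge Cd\log(nd/\zeta)$ each statement below holds with probability at least $1-\zeta$.

1. If both class characteristic functions have modulus at least $\kappa$ on the ball $\|\omega\|\le5/\Delta$, the single candidate satisfies
$$
|\hat\alpha-\alpha|+|\hat\beta-\beta|\le C\sqrt{\log(2/\zeta)/n}.
$$
2. Without that condition, one of the two candidates has error at most $C(\log(2/\zeta)/n)^{1/4}$.

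By (4), the condition in Statement 1 is automatic when $\Delta\ge10\sigma$. It also holds, for some $\kappa$, for every pair covered by Statement 3 of Corollary 1.

The estimates can be inserted in the posterior formula of Jain et al. (2016). For $\alpha>0$ it reads

$$
p(Y=1\mid x)=\frac{\alpha}{\beta-\alpha}\Big((1-\alpha)\frac{d\nu}{d\mu}(x)-(1-\beta)\Big).
$$

This identity follows from (1) alone. The ratio $d\nu/d\mu$ must still be learned by a labeled-versus-unlabeled classifier, and we make no claim about that step.

## 6 Lower bounds

The following bounds apply to all estimators, efficient or not. The error of a list is the error of its best member.

**Theorem 5 (Optimality).** Fix $K\ge2$ and a list length $J$. There are constants $\Lambda$ and $c>0$ such that, for all $n$, $d$ and $\sigma$, every estimator returning $J$ candidates has the following limitations.

1. If $J<K(K+1)/2$, its error for the center is at least $c\sigma$, with probability at least $1/N$, on some mixture model satisfying (3) whose positive class is symmetric with scale at most $\sigma$.
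2. For any $J$, on some such model its error is at least $c\sigma\big(\sqrt{d/n}+n^{-1/(4K-2)}\big)$ with probability at least $1/3$.
3. Consider the models in Statement 2 of Theorem 4, with $\kappa=1/40$. On one of them, its error for $\alpha$ is at least $cn^{-1/4}$ with probability at least $1/3$. If $J=1$, then on one of them its error is at least $1/8$ with probability at least $1/2$.

For $K=2$, Theorems 3 and 5 match up to logarithms. For $K\ge3$ the list length is optimal, but the exponents $1/(K(K+1))$ and $1/(4K-2)$ differ. We have not determined the optimal exponent in that case.

## 7 Related work

Identifiability through irreducibility is due to Blanchard et al. (2010) and Scott et al. (2013), and was extended to many classes by Katz-Samuels et al. (2019). Rates are known under stronger separation conditions (Ramaswamy et al., 2016; Garg et al., 2021). Yao et al. (2022) reduce the bias that arises when irreducibility fails. Hirose et al. (2026) replace irreducibility by conditional independence of features within classes, which is the closest recent work in aim. We assume no independence, and for the center we restrict only one class. The problem setting and the use of a learned prior-preserving univariate transform come from Jain et al. (2016).

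Symmetry has a long history in semiparametric mixtures. Bordes, Mottelet and Vandekerkhove (2006) and Hunter et al. (2007) treat translates of a single symmetric shape. Butucea and Vandekerkhove (2014) estimate that model through the imaginary part of a characteristic function, an idea we also use. The closest model to ours is that of Bordes, Delmas and Vandekerkhove (2006), with one known component and one symmetric component. For $K=2$ and finite third moments, the count of three can be read from the vanishing of the third central moment, a moment equation of the kind they use. To our knowledge, the count for general $K$ without moments, its uniform stability, and the minimax rates above are new.

With one Huber-contaminated sample, the minimax error does not tend to zero even for Gaussians (Chen et al., 2018). Returning several candidates is standard in list-decodable estimation (Charikar et al., 2017), where the error also does not vanish. Our improvement comes from the additional assumption that the samples share their contaminating classes.

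Several tools in the proofs are borrowed. Our determinant is related to the Wronskians of Adler and Moser (1978), whose degrees are also triangular numbers. We use the sign argument of Bang (1951), Dirichlet's pigeonhole argument, and the greedy selection of Gonzalez (1985). The lower bound $n^{-1/(4K-2)}$ uses moment matching, as in Heinrich and Kahn (2018).

## 8 Conclusion

When $K$ samples mix the same $K$ classes invertibly, symmetry of one class confines its center to $K(K+1)/2$ points, with no condition on the other classes. For two symmetric classes under the conditions of Theorem 4, Statement 1, the true class prior can be estimated at the parametric rate without irreducibility or density estimation.

Our results are theoretical. The constants in Theorem 2 come from a compactness argument and are not explicit, and the search over $\mathcal B$ is exponential in $K$. Improving these, and finding the optimal exponent for $K\ge3$, remain open.

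# Appendix

## A Stability and identifiability proofs

We prove Theorem 2 first and deduce Theorem 1 from it. Three lemmas are needed. Write $[s^k]h$ for the $k$th Taylor coefficient of $h$ at zero.

**Lemma A.1.** Let $h_1,\dots,h_K$ be linearly independent entire functions. There are odd integers $k_1<\dots<k_K$ such that

$$
W(z)=\det\Big([s^{k_p}]\,e^{-\mathrm izs}h_q(s)\Big)_{p,q\le K}
$$

is a nonzero polynomial of degree at most $K(K+1)/2$.

**Proof.** A change of basis multiplies $W$ by a nonzero constant. We may therefore assume $h_q(s)=s^{v_q}+O(s^{v_q+1})$ with $v_1<\dots<v_K$.

Let $k_p$ be the least odd integer that is at least $v_p$ and, for $p>1$, exceeds $k_{p-1}$. Then $k_1-v_1\le1$ and $k_p-v_p\le\max(1,\,k_{p-1}-v_{p-1}+1)$. Hence $0\le k_p-v_p\le p$.

Entry $(p,q)$ is zero if $k_p<v_q$. Otherwise its leading term is $(-\mathrm iz)^{k_p-v_q}/(k_p-v_q)!$. Thus $W$ has degree at most $D=\sum_p(k_p-v_p)\le K(K+1)/2$, and the coefficient of $(-\mathrm iz)^D$ is

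$$
\frac{\prod_q v_q!}{\prod_p k_p!}\,\det\binom{k_p}{v_q}.
$$

Gessel and Viennot (1985) prove that, for strictly increasing sequences of nonnegative integers, this binomial determinant is positive whenever $v_p\le k_p$ for all $p$. ∎

**Lemma A.2.** Fix $m$ and $R$. Let $\mathcal E$ be the set of entire functions $h$ that solve $\prod_{j=1}^m(\frac{d}{ds}-\mathrm i\lambda_j)h=0$ for some $\lambda\in[-R,R]^m$. Write $\|h\|=\max_{[0,1]}|h|$. Then, uniformly over $\mathcal E$:

1. $\|h\|$ is comparable to the $L^2[0,1]$ norm, and $|[s^k]h|\le C_k\|h\|$ for each $k$.
2. Every sequence with bounded norm has a subsequence that converges locally uniformly on $\mathbb C$.
3. There is $M=M(m,R)$ such that $\|h\|\le2\max_{1\le k\le M}|h(k/M)|$.

**Proof.** In the topology of locally uniform convergence, $h$ depends continuously on $\lambda$ and on the initial vector $I(h)=(h(0),\dots,h^{(m-1)}(0))$. The pairs $(\lambda,I)$ with $|I|=1$ form a compact set, and none of the corresponding solutions vanishes identically on $[0,1]$. So both norms are comparable to $|I(h)|$. Likewise $\|h'\|$ and each Taylor coefficient are bounded by multiples of $|I(h)|$. This gives Statements 1 and 2, and $\|h'\|\le C\|h\|$. Take $M\ge2C$ for Statement 3. ∎

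**Lemma A.3 (Bang).** For nonzero vectors $w_1,\dots,w_J$ in a Euclidean space, there is a unit vector $v$ with $|v\cdot w_j|\ge\|w_j\|/J$ for all $j$.

**Proof.** Normalize the $w_j$ and choose signs maximizing the norm of $w=\sum\epsilon_jw_j$. Flipping one sign cannot increase the norm, so $\epsilon_jw_j\cdot w\ge1$. Since $\|w\|\le J$, we may take $v=w/\|w\|$. ∎

### Proof of Theorem 2

Let $\mathcal F$ be the span of the functions $e^{\mathrm i\lambda s}$ with $\lambda=\sum_l n_lc_l$, where the $n_l$ are integers and $\sum|n_l|\le2L+1$. This space lies in the set $\mathcal E$ of Lemma A.2, with $m=(4L+3)^L$ and $R=2L+1$. Take $M$ from that lemma. It depends only on $K$. It suffices to treat $\eta>0$ and $\delta>0$.

**Step 1: replace the numbers $r_{kl}$ by even entire functions.** Let $Q$ be the orthogonal projection onto $U^\perp$. Define

$$
G(s)=\big(Q_{jl}\cos((c_j-c_l)s)\big)_{j,l},\qquad H(s)=G(s)+\eta^2I .
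$$

For real $s$ and $x\in\mathbb R^L$,

$$
x^\top G(s)x=\big\|Q\,(x_le^{\mathrm ic_ls})_l\big\|_2^2 . \tag{6}
$$

So $G(s)\succeq0$, and $Y(s)=\eta^2H(s)^{-1}$ satisfies

$$
0\prec Y\preceq I,\qquad YGY\preceq YHY=\eta^2Y\preceq\eta^2I. \tag{7}
$$

At $s=k/M$, the hypothesis and (6) show that $r=(r_{kl})_l$ satisfies $r^\top Hr\le2L\eta^2$. By Cauchy–Schwarz, $1/4\le r_l^2\le(H^{-1})_{ll}\,r^\top Hr$. Hence $Y_{ll}(k/M)\ge1/(8L)$ for all $k$ and $l$.

The function $\det H$ lies in $\mathcal F$ and is positive on $\mathbb R$. By Lemma A.2, some $s_0=k/M$ has $\det H(s_0)\ge\frac12\|\det H\|$. Apply Lemma A.3 to the rows of $Y(s_0)$. This gives a real unit vector $v$ with $|(Y(s_0)v)_l|\ge1/(8L^2)$ for all $l$. Define

$$
x(s)=\frac{\eta^2\operatorname{adj}H(s)\,v}{\|\det H\|},\qquad y_l(s)=e^{\mathrm ic_ls}x_l(s),\qquad g(s)=(I-Q)\,y(s).
$$

All coordinates of these functions lie in $\mathcal F$. Each $x_l$ is even, because $H$ is even. For real $s$ we have $x(s)=\frac{\det H(s)}{\|\det H\|}Y(s)v$. Evaluating at $s_0$, and using (6) and (7), gives

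$$
\|y_l\|\ge\frac1{16L^2},\qquad \|g_l-y_l\|\le\eta. \tag{8}
$$

Since $I-Q$ has rank at most $K$, the functions $g_1,\dots,g_L$ span a space $V\subset\mathcal F$ of dimension at most $K$.

**Step 2: compactness.** Suppose the theorem fails. Then there is a sequence of instances with $\eta/\delta^N\to0$. As $\delta\le2$, also $\eta\to0$. Passing to a subsequence, we may assume that $V$ has a fixed dimension $K'\le K$. By (8), $K'\ge1$.

By Lemma A.2, we may also assume that $L^2[0,1]$-orthonormal bases $h_1,\dots,h_{K'}$ of $V$ converge locally uniformly. The limit functions are orthonormal, hence independent. Apply Lemma A.1 to them, obtaining odd indices $k_p$ and a nonzero polynomial $W_\infty$ of degree $D\le N$.

For each instance, form the matrix $Z(z)=([s^{k_p}]e^{-\mathrm izs}h_q(s))_{p,q}$ with these fixed indices, and let $W=\det Z$. The polynomials $W$ have bounded degree and converge coefficientwise to $W_\infty$. The entries of $Z$ are uniformly bounded for $z\in[-1,1]$.

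Fix $l$ and write $g_l=\sum_qu_qh_q$. By (8) and Lemma A.2, $\|u\|_2$ is bounded away from zero. Moreover,

$$
e^{-\mathrm ic_ls}g_l(s)=x_l(s)+e^{-\mathrm ic_ls}(g_l-y_l)(s).
$$

The first term on the right is even. Each fixed Taylor coefficient of the second is $O(\eta)$, again by (8) and Lemma A.2. Thus $Z(c_l)u=O(\eta)$, and therefore $W(c_l)=O(\eta)$ for every $l$.

By Hurwitz's theorem, $W$ eventually has a monic factor $S$ of degree $D$ whose roots converge to those of $W_\infty$. Division by a monic polynomial is continuous, so $W/S$ converges coefficientwise to a nonzero constant. Hence $S(c_l)=O(\eta)$ for every $l$.

Since $L\ge D+1$, we may take the divided difference of $S$ at $D+1$ of the points:

$$
1=\sum_{l=1}^{D+1}\frac{S(c_l)}{\prod_{j\le D+1,\ j\ne l}(c_l-c_j)}=O(\eta/\delta^{D})=O(\eta/\delta^{N}).
$$

The right side tends to zero, a contradiction. ∎

### Proof of Theorem 1

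**Statement 1:** Suppose that the measures $\sum_ab_{la}\nu_a$, $l=1,\dots,L$, are symmetric probability measures with distinct centers $\theta_l$. Write their characteristic functions as $r_l(\omega)e^{\mathrm i\omega\cdot\theta_l}$.

Choose a small $\omega$ such that the numbers $c_l=\omega\cdot\theta_l$ are distinct and lie in $[-1,1]$, and $r_l(s\omega)\ge1/2$ for $0\le s\le1$. Let $U$ be the column space of the $L\times K$ matrix $(b_{la})$. At every frequency, the vector of the $L$ characteristic functions lies in $U+\mathrm iU$. Theorem 2 applies with $\eta=0$ and gives $\delta=0$, a contradiction.

**Statement 2:** Let $p_k$ be the point mass at $3^k$, and let $\nu_a$ be the average of $p_a,\dots,p_K$. These $K$ mixtures are linearly independent, and each has nondecreasing weights $w_1\le\dots\le w_K$.

For $j\le l$, take $\mu_1=(p_j+p_l)/2$, and let the other classes be the $p_k$ with $k\ne j$. If $j=l$, each $\nu_a$ is clearly a mixture of these classes. If $j<l$, it equals

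$$
2w_j\mu_1+(w_l-w_j)p_l+\sum_{k\ne j,l}w_kp_k .
$$

The mixing matrix is invertible because the $\nu_a$ are independent. The $N$ centers $(3^j+3^l)/2$ are distinct.

For model (1), let $h_s$ be the standard Cauchy density centered at $s$. We have $h_s\le3h_0$ and $h_0\le3h_s$ for $|s|\le1$. Put $\nu=h_0$, $\mu=\mu_0=(3h_0-h_1)/2$ and $\alpha=0$. For each $\lambda\in\{0,\frac12,1\}$, the class $\mu_1=(1-\lambda)h_0+\lambda h_1$ is symmetric about $\lambda$. It satisfies (1) with $\beta=1/(1+2\lambda)$. ∎

### Proof of Corollary 1

If two distinct points on the line through $\mu$ and $\nu$ are symmetric about the same center, then so is the whole line. The hypotheses of each statement exclude this. By Theorem 1, the line therefore contains at most three symmetric distributions.

**Statement 1:** The class $\mu_1$ is one of these three. Under the extra condition, $\alpha$ and $\beta$ are the largest numbers with $\alpha\mu_1\le\mu$ and $\beta\mu_1\le\nu$.

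**Statement 2:** We must choose one symmetric point with $t\le0$ and one with $t\ge1$. Three points allow at most two such choices.

**Statement 3:** Suppose $(1-\lambda)\mu_0+\lambda\mu_1$ is symmetric about $\theta$, with $\lambda\notin\{0,1\}$. Put $w_y=\theta_y-\theta$. For all $\omega$,

$$
(1-\lambda)r_0(\omega)\sin(\omega\cdot w_0)+\lambda r_1(\omega)\sin(\omega\cdot w_1)=0 .
$$

The $r_y$ do not vanish, so the two sines have the same zero set. This forces $w_0=\pm w_1$. The centers differ, so $w_0=-w_1\ne0$. By continuity, $(1-\lambda)r_0=\lambda r_1$ everywhere, which gives $\lambda=1/2$ and $r_0=r_1$.

The characteristic function of this mixture has the factor $\cos(\omega\cdot w_0)$, so it has zeros. Hence $\mu_0$ and $\mu_1$ are the only admissible classes on the line, and (2) determines $(\alpha,\beta)$. ∎

## B Proofs for the univariate transform

### Proof of Lemma 1

Apply Lemma A.3 to the pairwise differences. This gives a unit vector $v$ with $|v\cdot(\theta_l-\theta_j)|\ge\delta/L^2$ for $l\ne j$. We take $\omega=sv$ with $|s|\le1/M$.

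Partition the torus $(\mathbb R/2\pi\mathbb Z)^L$ into $T=\lceil4\pi M\rceil^L$ boxes of side at most $1/(2M)$. Under the map $s\mapsto(s\,v\cdot\theta_l)_l$, some box has a preimage of measure at least $1/(MT)$ in $[0,1/M]$. Translate this preimage by subtracting one of its points. Every $s$ in the resulting set admits representatives with $|a_l|\le1/(2M)$.

For $D>0$ and $0<\rho\le1$, consider the $s\in[-1/M,1/M]$ with $\operatorname{dist}(sD,2\pi\mathbb Z)<\rho$. They lie in at most $D+2$ intervals of length $2\rho/D$, so their measure is at most $6\rho/\min(D,1)$.

Apply this with $D=|v\cdot(\theta_l-\theta_j)|$ for each pair, and with $\rho=\min(\delta,1)/(12MTL^4)$. The excluded measure is at most $1/(2MT)$ in total. A uniform $s\in[-1/M,1/M]$ therefore meets both requirements with probability at least $1/(4T)$, and rejection sampling finds one. ∎

### Proof of Lemma 2

The expression (5) is unchanged by a common translation, so take $\theta_0=0$. Write $r_y=r_y(\omega)$ and $\tilde r_y=r_y(2\omega)$. Then $P_\omega$ is the imaginary part of

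$$
\big((1-\lambda)r_0+\lambda r_1e^{\mathrm i\psi}\big)^2\big((1-\lambda)\tilde r_0+\lambda\tilde r_1e^{-2\mathrm i\psi}\big).
$$

Expanding gives

$$
\lambda(1-\lambda)^2\big(2r_0r_1\tilde r_0\sin\psi-r_0^2\tilde r_1\sin2\psi\big)+\lambda^2(1-\lambda)\big(r_1^2\tilde r_0\sin2\psi-2r_0r_1\tilde r_1\sin\psi\big).
$$

Factoring out $2\lambda(1-\lambda)\sin\psi$ proves the claim. ∎

## C Proofs for the algorithms

### Proof of Theorem 3

We have $|\mathcal B|\le(5K\sqrt n)^K$. Every iteration but the last discards a candidate, which gives the running time. By the hypothesis on $\varepsilon_n$, we may assume that $\sqrt d\,\eta$ is below any required constant depending on $K$.

Round the vector in (3) toward zero to get $b^*\in\mathcal B$. This changes it by at most $\eta/2$ in $\ell_1$ norm. Let $\varphi$ and $F_j$ be the characteristic function and marginal distribution functions of $\mu_1$.

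**The first halves.** We use Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality. For $C_0$ large, with probability at least $1-\zeta/2$,

$$
|\hat\varphi_{b^*}(e_j)-\varphi(e_j)|\le\eta,\qquad \sup_x|\hat F_{b^*,j}(x)-F_j(x)|\le\eta\qquad\text{for all }j.
$$

By symmetry and the scale condition, $F_j\le1/20$ to the left of $\theta_j-1/2$, and $F_j(\theta_j+1/2)\ge19/20$. Hence $|m_{b^*,j}-\theta_j|\le1/2$.

By (4), the number $\varphi(e_j)e^{-\mathrm im_{b^*,j}}$ has modulus at least $2/3$ and argument $\theta_j-m_{b^*,j}$. A perturbation of size $\eta$ changes this argument by at most $3\eta$. Therefore

$$
\|\hat\theta_{b^*}-\theta\|\le3\sqrt d\,\eta. \tag{9}
$$

**The second halves.** Condition on the first halves. Each ordered $L$-tuple is tested at most once. We may therefore regard the frequencies for all tuples as drawn in advance, independently of the second halves.

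At most $M|\mathcal B|^L$ vectors $k\omega$ can arise. For $C_0$ large, with probability at least $1-\zeta/2$, we have $|\hat\varphi_{b^*}(k\omega)-\varphi(k\omega)|\le\eta$ at all of them.

On these events $b^*$ always passes. Indeed, $u^*=\omega\cdot(\theta-\hat\theta_{b^*})$ satisfies $|u^*|\le3\sqrt d\,\eta/M$ by (9). Since $\|k\omega\|\le1$, inequality (4) gives

$$
\varphi(k\omega)e^{-\mathrm ik(a_l+u^*)}\in[2/3,1].
$$

Rounding $u^*$ toward zero to the grid changes this value by at most $\eta$. The sampling error adds at most $\eta$.

**The output.** If the algorithm stops in step 2, it outputs $\hat\theta_{b^*}$, and (9) suffices. Otherwise all $L$ selected candidates pass, say with shifts $u_l$. Let $\delta$ be the minimum distance between their points. By the greedy selection, $\delta$ equals the distance from the last point to the first $N$. Every survivor is thus within $\delta$ of an output.

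Put $c_l=M(a_l+u_l)\in[-1,1]$. By Lemma 1, these numbers have pairwise distances at least $c'\min(\delta,1)-6\sqrt d\,\eta$. Let $U$ be the column space of the matrix with rows $b_l$. Each vector $(\hat\varphi_{b_l}(k\omega))_l$ lies in $U+\mathrm iU$, so passing the tests gives the hypothesis of Theorem 2 with error $2\eta$. Hence

$$
\min(\delta,1)\le C'(\sqrt d\,\eta+\eta^{1/N}).
$$

The right side is below 1, so it bounds $\delta$. Since $b^*$ survives, adding (9) completes the proof. ∎

### Proof of Theorem 4

Constants in this proof depend only on $\kappa$. Both classes are combinations of $\mu$ and $\nu$ with coefficient norm at most $2/\kappa$. Theorem 3 therefore applies to each class, for the same run of the algorithm.

With probability at least $1-2\zeta/3$, the output contains a point within $\Delta/20$ of each center. Some $w^*\in\mathcal D$ then satisfies

$$
\|w^*\|\ge0.9\Delta,\qquad \frac{w^*\cdot(\theta_1-\theta_0)}{\|w^*\|^2}\in\Big[\frac89,\frac{10}9\Big]. \tag{10}
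$$

Each procedure uses at most six frequencies, chosen independently of the remaining data. For $C_1$ large, Hoeffding's inequality gives the following with probability at least $1-\zeta/3$. At each frequency used, $\hat P_\omega-P_\omega$ has coefficient norm at most $\xi$, and has modulus at most $\xi$ on the complex disc $|t|\le2/\kappa$.

We have $|t_0|,|t_1|\le1/\kappa$ and $t_1-t_0\ge1$. The map (2) is uniformly Lipschitz near such pairs, so it suffices to estimate $t_0$ and $t_1$.

**Statement 1:** By Lemma 2, $t_0$ and $t_1$ satisfy all the constraints. Hence $\hat t_0\le t_0$ and $\hat t_1\ge t_1$.

Take $\omega=2w^*/\|w^*\|^2$. By (10), $\psi\in[16/9,20/9]$, so $\cos\psi<0$ and $2\sin\psi\ge1$. Also $\|2\omega\|\le5/\Delta$. On this ball each $r_y$ is continuous, has modulus at least $\kappa$, and equals 1 at the origin. It is therefore at least $\kappa$.

In Lemma 2 we thus have $A\ge\kappa^3$ and $B\le-\kappa^3$. It follows that

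$$
|P_\omega(t)|\ge\kappa^3\operatorname{dist}(\lambda,[0,1])\ge\kappa^4\operatorname{dist}(t,[t_0,t_1]).
$$

Since $|P_\omega(\hat t_y)|\le2\xi$, both errors are at most $2\xi/\kappa^4$.

**Statement 2:** Take $\omega=\kappa w^*/(5\|w^*\|^2)$. As $\Delta\ge\kappa/2$, (10) gives $\|2\omega\|\le1$ and $\psi\in[\kappa/6,\kappa/4]$. By (4), the four values of $r_y$ in Lemma 2 lie in $[2/3,1]$. Also

$$
\frac{A}{r_0(\omega)}-\frac{B}{r_1(\omega)}=(E+F)(1-\cos\psi).
$$

So the coefficient norm of $P_\omega$ is at least a positive constant. Since $\xi$ is small, the same holds for the polynomial $P$ at the selected frequency.

Write $P(t)=(t-t_0)(t-t_1)\ell(t)$. Fix $y\in\{0,1\}$ and expand $\ell(t)=p+q(t-t_y)$. Then $\max(|p|,|q|)\ge c$. Let $0<\rho\le1/6$.

- If $|p|\ge2|q|\rho$, then $|\ell|\ge\max(|p|/2,|q|\rho)\ge c\rho$ on the circle $|t-t_y|=\rho$.
- Otherwise $|q|\ge c$, and $|\ell|\ge c\rho$ on the circle $|t-t_y|=3\rho$.

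On the chosen circle, $|P|\ge c\rho^2/2$. Take $\rho=2\sqrt{\xi/c}$. By Rouché's theorem, $\hat P$ has a root within $3\rho$ of $t_y$. This holds for both values of $y$, so one output pair has error $O(\sqrt\xi)$. ∎

## D Proof of the lower bounds

By rescaling, take $\sigma=10$. Univariate examples are placed on a coordinate axis of $\mathbb R^d$.

As before, $h_s$ is the Cauchy density centered at $s$. Its convolution with a symmetric distribution of radius at most 3 has scale at most 10. For $|s|\le1$, we have $h_s\ge h_0/3$, and every derivative satisfies $|h_s^{(j)}|\le C_jh_0$.

We use the following observation twice. Suppose that $2J$ models have parameters more than $2\rho$ apart. Suppose also that, in each model, every sample distribution is within $\chi^2$ divergence $c_0/n$ of a reference that does not depend on the model. For $c_0=c_0(K)$ small, the joint laws of the data are within total variation $1/10$ of a common law. Under that law, a list of length $J$ comes within $\rho$ of at most half of the parameters. So some model has error above $\rho$ with probability at least $1/2-1/10>1/3$.

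**Statement 1:** Rescale the examples in Statement 2 of Theorem 1 to have scale at most $\sigma$. They give $N$ models with identical sample distributions, separated centers, and $\Lambda$ bounded in terms of $K$. A list of fewer than $N$ points always misses one of the centers by a constant multiple of $\sigma$.

**Statement 2:** It suffices to prove the two terms separately.

For the first, take $\nu_1=\mu_1=\mathcal N(\theta,\sigma^2I/4)$, and let the other samples be fixed distinct point masses. Under the prior $\theta\sim\mathcal N(0,\sigma^2I/(4n))$, the posterior is Gaussian with covariance $\sigma^2I/(8n)$. For $c=c(J)$ small, every ball of radius $c\sigma\sqrt{d/n}$ has posterior mass at most $1/(2J)$. This proves the first term.

For the second, put $x_k=(-1)^kk$ for $k=1,\dots,K$. For $|z|\le1/4$, let $y_k=x_k-z$ and

$$
w_k(z)\ \propto\ \frac1{y_k\prod_{j\ne k}(y_k^2-y_j^2)},\qquad \sum_kw_k(z)=1 .
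$$

The $y_k$ alternate in sign and increase in modulus, so all the fractions have the same sign. By compactness, $w_k(z)\ge w_{\min}>0$.

The divided difference identity gives $\sum_kw_ky_k^{2j+1}=0$ for $0\le j\le K-2$. Hence the distribution with weights $w_k$ at $x_k$ has the same first $2K-2$ moments as its symmetrization about $z$.

For $\delta\le1/(K+1)$, define the classes

$$
\mu_1=\tfrac12\sum_kw_k\big(h_{\delta(z+y_k)}+h_{\delta(z-y_k)}\big),\qquad \mu_k=h_{\delta x_k}\quad(k\ge2).
$$

Then $\mu_1$ is symmetric about $\delta z$. By Taylor's theorem,

$$
\Big|\mu_1-\sum_kw_kh_{\delta x_k}\Big|\le C\delta^{2K-1}h_0 .
$$

Put $\gamma=w_{\min}/(2K)$, $\nu_k=\mu_k$ for $k\ge2$, and

$$
\nu_1=\frac{\gamma}{w_1}\mu_1+\sum_{k\ge2}\Big(\frac{1-\gamma}{K-1}-\frac{\gamma w_k}{w_1}\Big)\mu_k .
$$

The weights are nonnegative and sum to one, and (3) holds with $\Lambda=2/\gamma$. Up to a pointwise error $C\delta^{2K-1}h_0$, the density $\nu_1$ equals

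$$
\gamma h_{\delta x_1}+\frac{1-\gamma}{K-1}\sum_{k\ge2}h_{\delta x_k},
$$

which does not depend on $z$. The $\chi^2$ divergence is thus $O(\delta^{4K-2})$. Take $\delta$ to be a small multiple of $n^{-1/(4K-2)}$, and apply the observation to $2J$ equally spaced values of $z$. For $K=2$, both constructions are instances of (1) with $\alpha=0$.

**Statement 3:** Let $u_I$ be the uniform distribution on an interval $I$. For $0<\epsilon\le1/2$, take

$$
\mu_0=h_0,\qquad \mu_1=h_0*u_{[-\epsilon,1]},\qquad \alpha=\frac{1+\epsilon}4,\qquad \beta=\frac{1+\epsilon}2 .
$$

These models meet the conditions with $\kappa=1/40$. We have

$$
(1+\epsilon)u_{[-\epsilon,1]}=u_{[0,1]}+\epsilon\,u_{[-\epsilon,0]},\qquad |h_0*u_{[-\epsilon,0]}-h_0|\le C\epsilon h_0 .
$$

So $\mu$ and $\nu$ differ from their limits at $\epsilon=0$ by at most $C\epsilon^2h_0$, and the $\chi^2$ divergences are $O(\epsilon^4)$. Apply the observation to $2J$ equally spaced values of $\epsilon$ below a small multiple of $n^{-1/4}$.

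Finally, let $\mu=\frac34h_0+\frac14h_1$ and $\nu=\frac12h_0+\frac12h_1$, with $\mu_0=h_0$. This pair arises from $\mu_1=h_1$ with $(\alpha,\beta)=(\frac14,\frac12)$. It also arises from $\mu_1=\frac12(h_0+h_1)$ with $(\alpha,\beta)=(\frac12,1)$. In one of these two models, a single candidate has error at least $1/8$ with probability at least $1/2$. ∎
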